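# How Much Does Erasing Simple Features Slow Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments suggest that networks learn more slowly when the low-order moments of their inputs say nothing about the label, and that extra width does not help. We prove such a slowdown without assuming any model for the labels. Suppose the class-conditional moments of a subgaussian dataset in dimension $d$, with concentrated norm, agree up to order $N$. Then gradient descent on a smooth fully connected network with zero initial readout stays at chance for $\Omega(d^{\lfloor N/2\rfloor})$ steps. This exponent is optimal.

In the maximal update parametrization, a plateau of length $d^{\Omega(N)}$ persists at every depth and every width up to $\exp(d^{1/8})$. With one hidden layer it persists at infinite width. Gradient noise limits the effect: for every $N$, there is an erased dataset on which single-sample SGD beats chance within $O(d^2)$ steps.

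## 1 Introduction

Neural networks appear to pick up the means and covariances of their training data before its higher moments, a tendency known as the **distributional simplicity bias** (Refinetti et al., 2023; Belrose et al., 2024). This raises a converse question: what happens when the simple statistics are useless?

Quirke and Belrose (2025) tested this by equalizing class means with LEACE (Belrose et al., 2023) and class covariances with their own QLEACE. Feedforward networks generally slowed down. Widening them did not remove the effect, which led the authors to suggest that linear erasure hinders even infinitely wide feature-learning networks. Their theorems, however, concern only polynomial predictors of low degree. A network can represent far more, and erased data can still determine the label.

Existing bounds on training time rely on a model of the task. The information, leap and generative exponents apply when a few hidden directions determine the label (Ben Arous et al., 2021; Abbe et al., 2023; Damian et al., 2024). So do the cumulant models of Bardone and Goldt (2024) and the recent bounds for plain SGD of Barzilai and Shamir (2026). Arguments from symmetry or initial alignment allow other targets, but use noisy or inexact gradients (Shalev-Shwartz et al., 2017; Abbe and Boix-Adserà, 2022; Abbe et al., 2022). An eraser supplies no hidden subspace. It guarantees only that moments match.

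In this work, we show that this guarantee is enough. We attach to every dataset a number $\varepsilon$, its *leakage*, and bound the length of the initial loss plateau in terms of $\varepsilon$ alone. For erased subgaussian data the bound is $d^{\lfloor N/2\rfloor}$ steps, and we construct a dataset that attains it.

Our hardest result concerns width. In a wide network, a change that is tiny on average can move a few neurons far enough to learn the label, and these might recruit others. We prove that no such cascade occurs, at any depth.

By contrast, SGD noise can defeat erasure of any order. It moves the weights according to the unlabeled input distribution, which erasure leaves unconstrained.

## 2 Measuring What Erasure Leaves Behind

A dataset is a random pair $(U,Z)$, with $U$ a unit vector in $\mathbb R^d$ and $Z\in\mathbb R^k$ a one-hot label. It may be a population or a finite training set. Raw inputs $X\ne0$ are normalized as $U=X/|X|$, where $|\cdot|$ is the Euclidean or Frobenius norm. We assume that $\pi=\mathbb EZ$ has positive entries and put $r=Z-\pi$. We write $\mathcal L$ for the expected cross-entropy and $\mathcal L_0$ for that of the best constant predictor.

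**Definition 2.1 (Leakage).** Let $\lambda_s=\sup_{|A|=1}(\mathbb E\langle A,U^{\otimes s}\rangle^2)^{1/2}$. The order $N$ **leakage** is
$$\varepsilon=\varepsilon_N=\sum_{s=1}^N\big|\mathbb E[r\otimes U^{\otimes s}]\big|+\lambda_{N+1}.$$

The sum measures how far the first $N$ moments are from matching. The last term does not involve the labels. The sequence $\lambda_s$ is nonincreasing, and duality gives
$$|\mathbb E[\xi\otimes U^{\otimes s}]|\le\lambda_s(\mathbb E|\xi|^2)^{1/2}\tag{1}$$
for any random vector $\xi$. Hence $|\mathbb E[r\otimes U^{\otimes s}]|\le\varepsilon$ for every $s$. Also $\mathbb E(U\cdot U')^{2N+2}\le\varepsilon^2$ for an independent copy $U'$.

### 2.1 Erased Data Has Small Leakage

**Definition 2.2.** The pair $(X,Z)$ is **erased to order $N$** if $\mathbb E[X^{\otimes s}\mid Z]=\mathbb EX^{\otimes s}$ for all $s\le N$. It is **$K$-regular** if
$$\mathbb Ee^{v\cdot X}\le e^{K^2|v|^2/2}\ \text{ for all }v,\qquad \mathbb E\exp\frac{\big||X|^2-d\big|}{K\sqrt d}\le2 .$$

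Centered classes that are Gaussian, or linear images of a cube, are regular if their covariances are bounded and have trace $d$. Throughout, $j=\lfloor N/2\rfloor+1$.

**Theorem 2.3.** *A $K$-regular dataset erased to order $N$ has $\varepsilon_N\le C_{K,N}\,d^{-j/2}$.*

*Proof.* See Appendix A. ∎

An i.i.d. sample of $n$ points has leakage $O(\varepsilon_N+\sqrt{\log d/n})$ in probability, by a variance computation and the matrix Chernoff bound. Our results therefore also cover repeated passes over a large training set.

## 3 Networks and Training

All our networks have logits $\log\pi+f$, with $f=0$ at initialization. All layers are trained simultaneously.

**Fixed architectures.** Let $f=AH(WU,\vartheta)$. The readout starts at $A_0=0$, the first layer $W_0$ has independent standard Gaussian entries, and $\vartheta_0$ is fixed. We assume that $H(z,\vartheta)$ is smooth, and that it and each of its derivatives grow at most polynomially in $z$, locally uniformly in $\vartheta$. This covers GELU, SwiGLU and tanh networks of any depth. We also assume that the initial features are linearly independent: $\mathbb E\,HH^\top(G,\vartheta_0)\succ0$ for standard Gaussian $G$.

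Each step averages gradients over $B$ independent draws from the dataset, with $B=\infty$ meaning the exact gradient. The readout has learning rate $\alpha$, and all other parameters have learning rates at most $\beta$. In the *standard parametrization*, weights $W/\sqrt d$ act on inputs $\sqrt d\,U$ and all layers share a rate $\eta$. This gives $\alpha=\eta$ and $\beta=d\eta$.

**Wide networks.** To vary the width $M$, we use the maximal update parametrization, or $\mu$P (Yang and Hu, 2021):
$$z^1=W^1U,\qquad z^{l+1}=M^{-1/2}W^{l+1}\sigma(z^l),\qquad f=M^{-1}A\sigma(z^L).$$
The $W^l$ start with independent standard Gaussian entries, and $A_0=0$. The activation is nonconstant, smooth and bounded, with each derivative bounded. The parameters $\theta$ follow the gradient flow $\dot\theta=-M\nabla\mathcal L$.

Fix a failure probability $\delta$. Constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, may depend on $\delta,N,K,\pi$. They may also depend on $(H,\vartheta_0)$ in the first setting and on $(\sigma,L)$ in the second. They never depend on $d$ or, in $\mu$P, on $M$.

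## 4 Results

**Length of the plateau.** Our first result shows that the last hidden layer stays almost useless to every linear probe.

**Theorem 4.1.** *Take any dataset and a fixed architecture, with $\alpha\le c$ and $\beta\le B$. With probability at least $1-\delta$,*
$$\inf_A\mathcal L(A,W_t,\vartheta_t)\ge\mathcal L_0-C\varepsilon^2\qquad\text{for all }t\le\frac{c}{\beta(\varepsilon^2+\alpha/B)}.$$

*Proof.* See Appendix B. ∎

Substituting Theorem 2.3 gives the following.

**Corollary 4.2.** *Take a regular dataset erased to order $N$, and the standard parametrization with $\eta\le\min(c,B/d)$. With probability at least $1-\delta$, the loss stays above $\mathcal L_0-Cd^{-j}$ for*
$$c\,\min\Big\{\frac{d^{\lfloor N/2\rfloor}}{\eta},\ \frac{B}{d\eta^2}\Big\}\quad\text{steps.}$$

**Width and depth.** The constants above depend on the width. In $\mu$P, the slowdown survives as the width grows.

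**Theorem 4.3.** *For any dataset, each of the following holds with probability at least $1-\delta$.*

*(a) At any depth and width, put $\bar\varepsilon=\varepsilon\log^{N+1}(2Md)$. Then $\mathcal L(\theta_t)\ge\mathcal L_0-C\bar\varepsilon$ for all $t\le c\,\bar\varepsilon^{-1/30}$.*

*(b) With one hidden layer of any width, including the mean-field limit $M=\infty$, we have $\mathcal L(\theta_t)\ge\mathcal L_0-C\varepsilon^{4/3}$ for all $t\le c\,\varepsilon^{-2/3}$.*

*Proof.* See Appendix C. ∎

On regular erased data, part (a) gives a plateau of length $\Omega(d^{(N+1)/240})$ for all $M\le\exp(d^{1/8})$. Part (b) gives $\Omega(d^{j/3})$, which is $d^{1/3}$ after linear erasure and $d^{2/3}$ after quadratic erasure. We do not claim that these exponents are optimal. The bounds for $N=0$ and $N=1$ coincide because regularity already excludes the large differences in class means that LEACE would remove.

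**Sharpness and gradient noise.** Neither term in Corollary 4.2 can be dropped.

**Theorem 4.4.** *Let $N\ge2$. For all large even $d$, there is a $2$-regular binary dataset, erased to order $N$, on which a single GELU neuron in the standard parametrization behaves as follows.*

*(a) If $B=\infty$ and $\eta\le c$, then with probability at least $c$ the loss falls below $\mathcal L_0-c$ within $Cd^{\lfloor N/2\rfloor}/\eta$ steps.*

*(b) If $N\ge4$, $B=1$ and $d^{-\lfloor N/2\rfloor}\le\eta\le c/d$, then with probability $1-o(1)$ it does so within $\eta^{-2}$ steps.*

*Proof.* See Appendix D. ∎

Taking $\eta=c/d$ in (b) gives $O(d^2)$ steps for arbitrarily large $N$. The mechanism is the noise-induced drift studied by Blanc et al. (2020) and Li et al. (2022). Here it makes the weights anisotropic, which exposes the label.

## 5 Conclusion

Matching $N$ moments delays exact gradient descent by order $d^{\lfloor N/2\rfloor}$ on all regular data, and no larger exponent holds in general. Width does not remove the slowdown, although small-batch noise can shorten it. Our proofs need smooth activations and a zero initial readout. They do not cover Adam, convolutions, or networks that are both deep and infinitely wide.

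## Impact Statement

Erasure is sometimes used to keep models from learning sensitive attributes. The delay proved here depends on the training procedure, so it should not be treated as a privacy guarantee.

## A Leakage of erased data

Polynomial moment bounds for arbitrary subgaussian vectors were obtained by Chen and Sanz-Alonso (2026). We claim no novelty for the version we need, and include its short proof.

**Lemma A.1.** *If $X$ satisfies the first regularity condition, then $\mathbb E\langle A,X^{\otimes s}\rangle^2\le C_{K,s}\,d^{\lfloor s/2\rfloor}|A|^2$.*

*Proof.* We may take $A$ symmetric. The bound at each order extends to vector-valued $A$ by summing over coordinates.

First let $Y$ be centered and satisfy the Poincaré inequality $\operatorname{Var}g(Y)\le\mathbb E|\nabla g(Y)|^2$. The bound holds for $Y$ when $s\le1$. For $s\ge2$, the variance of $\langle A,Y^{\otimes s}\rangle$ is $\lesssim\mathbb E|A(Y^{\otimes(s-1)})|^2$. Its mean is $\sum_i\operatorname{Cov}(Y_i,\langle A_i,Y^{\otimes(s-1)}\rangle)$, whose square is $\lesssim d\,\mathbb E|A(Y^{\otimes(s-2)})|^2$. Induction gives the bound for $Y$, and in particular for a standard Gaussian $G$.

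By van Handel (2025, Theorem 1.1), $cX$ is dominated by $G/2$ in the convex order. Conditioning on finite partitions and using Fatou's lemma, we may assume $X$ has finite support. Hua et al. (2026, Proposition 3.3) then give a coupling in which $Y=G-cX$, given $X$, is centered and $1$-uniformly log-concave. It therefore satisfies the Poincaré inequality conditionally.

Expand $\langle A,(cX+Y)^{\otimes s}\rangle$. By induction on $s$, a term with $a<s$ copies of $X$ has second moment $\lesssim d^{\lfloor a/2\rfloor+\lfloor(s-a)/2\rfloor}|A|^2$. The whole sum obeys the required bound, so the remaining term does too. ∎

*Proof of Theorem 2.3.* Put $V=X/\sqrt d$ and $t=|V|^2-1$. The lemma gives $\mathbb E\langle A,V^{\otimes s}\rangle^2\lesssim d^{-\lceil s/2\rceil}|A|^2$. The event $|t|>1/2$ has probability at most $2e^{-\sqrt d/(2K)}$ and contributes negligibly below, since all moments of $V$ are bounded. As $U^{\otimes s}=(1+t)^{-s/2}V^{\otimes s}$, we get $\lambda_{N+1}\lesssim d^{-j/2}$.

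For $s\le N$, expand $(1+t)^{-s/2}$ to degree $n=\lfloor(N-s)/2\rfloor$. The polynomial part contributes nothing to $\mathbb E[r\otimes U^{\otimes s}]$, by erasure. On $|t|\le1/2$, the remainder has $L^2$ norm $O(d^{-(n+1)/2})$. Apply (1) with $V$ in place of $U$, and note that $\lceil s/2\rceil+n+1\ge j$. ∎

## B Fixed architectures

Let $\Xi(f)=\log\sum_i\pi_ie^{f_i}-\pi\cdot f$. This function is convex and nonnegative, with a bounded $1$-Lipschitz gradient that vanishes at $0$. We have
$$\mathcal L=\mathcal L_0-\mathbb E[r\cdot f]+\mathbb E\,\Xi(f).\tag{2}$$

**Lemma B.1.** *For every vector-valued $F$ and every $s\ge0$,*
$$\mathbb E_{W_0}\big|\mathbb E[r\otimes F(W_0U)\otimes U^{\otimes s}]\big|^2\le\varepsilon^2\,\mathbb E|F(G)|^2.$$

*Proof.* Let $F_n$ be the Hermite components of $F$. The Gaussian vectors $W_0U$ and $W_0U'$ have correlation $U\cdot U'$. By Mehler's formula, the left side equals $\sum_n\|F_n\|_{L^2}^2\,|\mathbb E[r\otimes U^{\otimes(n+s)}]|^2$. ∎

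**Lemma B.2.** *Let $\Phi(W,\vartheta)=\mathbb E[r\otimes H(WU,\vartheta)]$, and let $S$ be the supremum of $|\Phi|+|\nabla\Phi|$ on the unit ball about $(W_0,\vartheta_0)$. Then $\mathbb ES^2\lesssim\varepsilon^2$. If $H$ has bounded derivatives and does not depend on $\vartheta$, then $\mathbb ES^6\lesssim\varepsilon^6$.*

*Proof.* Fix $\vartheta$. By Lemma B.1, each $\nabla_W^s\Phi(W_0)$ is $O(\varepsilon)$ in $L^2$. By (1), the derivative of order $N+2$ is at most $C\varepsilon(\mathbb E_U(1+|W_0U|)^C)^{1/2}$ throughout the ball. Taylor's theorem now bounds the supremum over $W$. The same argument applies to each $\vartheta$-derivative of $H$. Integrating over $\vartheta$ and using the Sobolev embedding bounds the supremum over $\vartheta$ as well.

In the second case, the derivative of order $N+2$ is $O(\varepsilon)$ everywhere. Apply the Gaussian Poincaré inequality $\|g\|_{L^6}\lesssim\|g\|_{L^2}+\|\nabla g\|_{L^6}$ to $g=|\nabla^s\Phi|$ for $s=N+1,\dots,0$. ∎

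*Proof of Theorem 4.1.* We may assume $\varepsilon$ is small, since $\mathcal L\ge0$. By Mehler's formula, each entry of $\mathbb E_UHH^\top$ at initialization has variance $\lesssim\mathbb E|U\cdot U'|\le\varepsilon^{1/(N+1)}$. So with probability $1-\delta/2$, throughout a ball of small constant radius about $(W_0,\vartheta_0)$,
$$|\Phi|+|\nabla\Phi|\lesssim\varepsilon,\qquad\mathbb E_U(|H|^4+|\nabla H|^4)\lesssim1,\qquad\mathbb E_UHH^\top\succeq cI.$$

We need only consider readouts whose columns sum to zero. Training preserves this property, and centering the columns does not change the loss. For the resulting logits, $\Xi(f)\gtrsim\min(|f|^2,1)$. Put $\psi(A)=\min(|A|^2,|A|)$. The Paley–Zygmund inequality gives $\mathbb E\,\Xi(AH)\gtrsim\psi(A)$ for $|A|\le1$, and convexity extends this to all $A$. By (2) and convexity, inside the ball,
$$\langle A,\nabla_A\mathcal L\rangle\ge\mathcal L-\mathcal L_0\ge c\,\psi(A)-C\varepsilon^2.$$
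It remains to control the time $\tau$ at which $(W,\vartheta)$ leaves the ball.

Put $\mu=\varepsilon^2+\alpha/B$. Since $|\nabla_A\mathcal L|^2\lesssim\varepsilon^2+\psi(A)$, for $t<\tau$ we have
$$\mathbb E_t|A_{t+1}|^2\le|A_t|^2-c\alpha\,\psi(A_t)+C\alpha\mu.$$
Summing gives $\mathbb E\sum_{t<\tau\wedge n}\psi(A_t)\lesssim\mu n$.

When $|A_t|\le1$, equation (2) shows that the step in $(W,\vartheta)$ has mean $O(\beta(\varepsilon^2+|A_t|^2))$. Its variance is $O(\beta^2|A_t|^2/B)=O(\beta|A_t|^2)$. When $|A_t|>1$, its expected length is $O(\beta\psi(A_t))$. Markov's and Doob's inequalities give $\mathbb P(\tau\le n)\lesssim\beta\mu n$. ∎

## C Wide networks

Write $\|\cdot\|=|\cdot|/\sqrt M$, and let $\gamma=r-\nabla\Xi(f)$ be the prediction residual. Along the flow $\|\dot\theta\|^2=-d\mathcal L/dt$, so
$$\|\theta_t-\theta_0\|^2\le t\,(\mathcal L_0-\mathcal L(\theta_t)).\tag{3}$$

### C.1 One hidden layer

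Let $S_i$ be the supremum in Lemma B.2 for neuron $i$. Call the neuron *bad* if $S_i>\varepsilon^{2/3}$, which has probability $O(\varepsilon^2)$. With probability $1-\delta$, the average of $S_i^2+\mathbf 1_{\rm bad}$ over neurons is $O(\varepsilon^2)$.

Suppose the input weights of every other neuron have so far moved by at most $1$. Then $\|\mathbb E[r\otimes\sigma(z^1)]\|\lesssim\varepsilon$. Equations (2) and (3) show that $\mathcal L_0-\mathcal L$ and $\mathbb E\,\Xi(f)$ are both $O(t\varepsilon^2)$. Since $|\nabla\Xi|^2\le2\Xi$, the $L^2$ norm of $\gamma-r$ is $O(\varepsilon\sqrt t)$.

For $t\le\varepsilon^{-2/3}$, a neuron that is not bad, with input weights $w_i$ and readout $a_i$, therefore satisfies
$$|\dot a_i|\lesssim\varepsilon^{2/3},\qquad|\dot w_i|\lesssim|a_i|\,\varepsilon^{2/3}.$$
It moves by at most $1/2$ before time $c\varepsilon^{-2/3}$, which proves Theorem 4.3(b). For $M=\infty$, replace averages by expectations. ∎

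### C.2 Deep networks at initialization

Concatenate the layers into vectors $z$ and $h=\sigma(z)$ in $\mathbb R^{LM}$, and put $D=\operatorname{diag}\sigma'(z)$. Let $\mathbf W$ be the block subdiagonal matrix with blocks $W^l/\sqrt M$ for $l\ge2$. Let $\Pi$ project onto the last layer and $\Pi_i$ onto neuron $i$. Let $a$ be $A^\top$ padded with zero rows, and define the backpropagated signal by $b=a+\mathbf W^\top Db$.

Write $\Delta=(W^l-W_0^l)_l$. Its direct effect on $z$ is $F\Delta=(\Delta^1U,\ \Delta^2h^1/\sqrt M,\dots)$. The flow is
$$\dot a=\mathbb E[\Pi h\gamma^\top],\qquad\dot\Delta=\mathbb E[F^\top Db\,\gamma].$$
A subscript $0$ denotes initialization and, except on $\sigma$, a prime denotes a second input. Define the finite Neumann series
$$P=(I-\mathbf W_0D_0)^{-1},\qquad Q=(I-D_0\mathbf W_0)^{-1},$$
and put $J=PF_0$. We work on the event $\|\mathbf W_0\|_{\rm op}\le C$, where these operators are bounded for every input.

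The first lemma says that the linearized network barely responds to the label.

**Lemma C.1.** *With probability $1-\delta/4$, we have $\|\mathbb E[\Pi h_0r^\top]\|\lesssim\varepsilon$. Moreover, for all classes $\ell$ and neurons $i$, the operators $\mathbb E[r_\ell\Pi D_0J]$ and $\mathbb E[r_\ell\Pi Q\Pi_iD_0J]$ have operator norm $O(\bar\varepsilon)$.*

*Proof.* Condition on $\mathbf W_0$. The first claim follows from Lemma B.1.

For the second, fix $\ell$, restrict the operators to one layer of $\Delta$, and take their direct sum. As a function of $W=W_0^1$, the result has the form $\mathcal H(W)=\mathbb E[r_\ell\Psi(WU)]$ or $\mathbb E[r_\ell\Psi(WU)\otimes U^\top]$ for a matrix-valued $\Psi$. A *flattening* of a tensor is the matrix obtained by dividing its slots between rows and columns.

We claim that $\nabla^s\Psi$ has bounded operator norm however its $s$ derivative slots are divided. Call a tensor with at least two slots *tame* if all its flattenings with both sides nonempty are bounded. Bounded matrices and bounded diagonal tensors are tame.

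Contracting two tame tensors along one slot preserves tameness. Indeed, any division places some free slot of the first tensor opposite some free slot of the second. The flattening is then a product of bounded flattenings of the two, each tensored with an identity.

By the chain rule, derivatives of products of $\mathbf W_0$, $D_0$ and projections are bounded sums of such repeated contractions. So are the derivatives of $h_0$. The remaining factor $h_0^l/\sqrt M$ in $F_0$, and its derivatives, thus have bounded Frobenius norm. This proves the claim.

We use two standard inequalities.

- Pisier (1986): $\mathbb E\|\mathcal H-\mathbb E\mathcal H\|_{\rm op}\le\frac\pi2\,\mathbb E\|\partial_\xi\mathcal H\|_{\rm op}$, where $\xi$ is an independent standard Gaussian direction.
- Iterated noncommutative Khintchine (Haagerup and Pisier, 1993; Bandeira et al., 2025): a matrix that is multilinear in $s$ independent Gaussian vectors has expected norm at most $C_s\log^{s/2}n$ times the largest norm of these flattenings of its coefficient tensor. Here $n\ge2$ bounds all dimensions.

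Apply the first inequality $2N+2$ times. The mean term of order $s$ has coefficient tensor $\mathbb E\nabla^s\Psi(G)\otimes\mathbb E[r_\ell U^{\otimes s}]$, possibly with one more copy of $U$. Its flattenings are $O(\varepsilon)$. In the last term, one side of every flattening carries at least $N+1$ copies of $U$, so Cauchy–Schwarz bounds it by $C\lambda_{N+1}$. The second inequality now gives $\mathbb E\|\mathcal H\|_{\rm op}\lesssim\bar\varepsilon$. ∎

The second lemma says that a small set of neurons has little influence on any other small set. Call a vector *sparse* if it has at most $RM$ nonzero coordinates. For a vector $v$, put $[v]=\max_{|S|\le RM}\|v_S\|$. For a square matrix $\Theta$, let $[\Theta]$ be the maximum of $|v^\top(\Theta-\operatorname{diag}\Theta)w|$ over sparse $v,w$ with $|v|=|w|=1$.

**Lemma C.2.** *Let $1/M\le R\le1/2$, and fix two inputs with $|u\cdot u'|\le1/2$. Let $\Theta$ be a product of boundedly many factors from $\mathbf W_0,\mathbf W_0^\top,D_0,D_0'$ and the layer projections. Then*
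$$\mathbb E\big[([\Theta]^2+[\Theta h_0']^2)\,\mathbf 1_{\|\mathbf W_0\|_{\rm op}\le C}\big]\lesssim R\log(1/R).$$

*Proof.* We use Gaussian conditioning, as in Bolthausen (2014). Let $\mathsf Z^l$ and $\mathsf H^l$ be the $M\times2$ matrices of preactivations and activations at the two inputs.

Since $\sigma$ is nonconstant, it maps a nondegenerate Gaussian pair to a linearly independent pair. Apply compactness and Chebyshev's inequality layer by layer. Outside an event of probability $O(1/M)$, every $\|\mathsf Z^l\|$ is bounded and every $(\mathsf H^l)^\top\mathsf H^l/M\succeq cI$.

Given all the $\mathsf Z^l$, we can write
$$\frac{W_0^{l+1}}{\sqrt M}=V^l+(\mathsf Z^{l+1}-V^l\mathsf H^l)\big((\mathsf H^l)^\top\mathsf H^l\big)^{-1}(\mathsf H^l)^\top,$$
where the $V^l$ have fresh independent $\mathcal N(0,1/M)$ entries. Thus $\Theta$ equals a product $\tilde\Theta$ of fresh matrices and fixed diagonal ones, plus boundedly many terms $O(1)(\tilde\Theta_1v_1)(\tilde\Theta_2v_2)^\top$. Here the $\tilde\Theta_i$ are products of the same kind, and the $v_i$ are columns of $\mathsf Z^l/\sqrt M$ or $\mathsf H^l/\sqrt M$.

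Clip the singular values of each $V^l$ at $3$. This changes nothing outside an event of probability $O(1/M)$. For fixed unit vectors, $v^\top\tilde\Theta w$ is then an $O(M^{-1/2})$-Lipschitz function of standard Gaussians. The mean of $\tilde\Theta$ is diagonal, because its law is invariant under conjugation by diagonal sign matrices.

The sparse unit vectors have a $1/4$-net of size $\exp(O(RM\log(1/R)))$. Gaussian concentration therefore shows that $\sup|v^\top(\tilde\Theta-\mathbb E\tilde\Theta)w|^2$ has mean $O(R\log(1/R))$, where $v,w$ range over the sparse unit vectors and the fixed vectors $v_i$.

Finally, the entries of $\sqrt Mv_i$ are bounded or conditionally Gaussian with bounded variance. So the squared length of $v_i$ on its largest $RM$ coordinates also has mean $O(R\log(1/R))$. These two bounds control every term. ∎

### C.3 The trajectory

*Proof of Theorem 4.3(a).* Put $R=\bar\varepsilon^{1/2}$ and $T=cR^{-1/15}$. We may assume that $R$ is small and $T\ge1$. Since $\mathbb P(|U\cdot U'|>1/2)\lesssim\varepsilon^2$, Markov's inequality lets us assume that the quantities in Lemma C.2 have root mean square $O(R^{1/3})$ over pairs of inputs, whenever $RM\ge1$. Stop the flow at time $T$, or earlier if $\|\theta-\theta_0\|$ reaches $R$.

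*Step 1: linearization.* Put $y=z-z_0$, and define the nonlinear errors
$$q=h-h_0-D_0y,\qquad e=(D-D_0)b.$$
Then $|q_i|\lesssim\min(y_i^2,|y_i|)$ and $|e_i|\lesssim\min(|y_i|,1)|b_i|$. For every input, the quantities $\|y\|$, $\|b\|$, $|\gamma-r|$, $\|F-F_0\|_{\rm op}$ and $\|\mathbf W-\mathbf W_0\|_{\rm op}$ are $O(R)$. Solving the forward and backward recursions gives, with errors $O(R^2)$ in $\|\cdot\|$,
$$y\approx J\Delta+P\mathbf W_0q,\qquad h-h_0\approx D_0J\Delta+Qq,\tag{4}$$
$$b\approx Q^\top(a+\mathbf W_0^\top e),\qquad Db\approx P^\top(D_0a+e).\tag{5}$$
Substituting into the flow and using Lemma C.1, we get, with errors $O(TR^2)$,
$$\Delta\approx\int_0^t\mathbb E[J^\top e\,r],\qquad a\approx\int_0^t\mathbb E\big[\Pi h_0(\gamma-r)^\top+\Pi Qq\,r^\top\big].\tag{6}$$

At most $RM$ coordinates have $|y_i|>C\sqrt R$. Hence each of $q$ and $e$ is a sparse vector of norm $O(R)$ plus an error $O(R^{3/2})$. We will prove
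$$\mathbb E\|q\|\lesssim T^4R^{4/3}.\tag{7}$$
This is immediate if $RM<1$, so assume otherwise.

*Step 2: the neurons decouple.* Insert (6) into the formulas for $y$ and $b$. The matrices $P\mathbf W_0$ and $Q^\top\mathbf W_0^\top$ have zero diagonal. Lemma C.2 controls their action on sparse vectors. It also controls the off-diagonal parts of $JJ'^\top$ and $Q^\top\Pi Q'$, and the vector $Q^\top\Pi h_0'$. Only diagonal terms remain. Writing $J_i$ for row $i$ of $J$,
$$y_i=J_i\omega_i+n_i,\qquad\omega_i=\int_0^t\mathbb E[J_i^\top(e_i\cdot r)],$$
$$b_i=\xi_i+\tilde n_i,\qquad\xi_i=\int_0^t\mathbb E'[(Q^\top\Pi Q')_{ii}\,q_i'\,r'],$$
where $\mathbb E([n]^2+[\tilde n]^2)\lesssim T^2R^{8/3}$ at each time. Let $\nu_i^2=\int\mathbb E(n_i^2+|\tilde n_i|^2)$, integrated up to the stopping time. Then $[\nu]\lesssim T^{3/2}R^{4/3}$.

*Step 3: a single neuron.* We claim that $|\omega_i|\lesssim T^{5/2}\nu_i$.

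Put $Y(t)=\int_0^t\mathbb E(y_i^2+|b_i|^2)$. Both $|\omega_i|$ and $|\xi_i|$ are $O(Y)$, so $Y(t)\le C\int_0^tY^2+2\nu_i^2$. If $\nu_i^2\le c/T$, continuity gives $Y\le4\nu_i^2$, which proves the claim in this case.

Otherwise, use the boundedness of $\sigma$. In the definition of $\xi_i$, write
$$q_i=(h-h_0)_i-(D_0)_{ii}J_i\omega_i-(D_0)_{ii}n_i.$$
The first term contributes $O(T)$ and the third contributes $O(\sqrt T\nu_i)$. The second contributes $O(TR^2\sup|\omega_i|)$, by the bound on $\mathbb E[r_\ell\Pi Q\Pi_iD_0J]$ in Lemma C.1. Since $|\omega_i|\lesssim\int\mathbb E|b_i|$,
$$\sup|\omega_i|\lesssim T^2+T^{3/2}\nu_i+T^2R^2\sup|\omega_i|.$$
We absorb the last term. The claim follows because $\nu_i\gtrsim T^{-1/2}$.

*Step 4: conclusion.* Steps 2 and 3 give $\mathbb E\,[y]\lesssim T^4R^{4/3}$. The sparse part of $q$ has norm $O([y])$, so (7) follows. By (2), (4) and Lemma C.1,
$$\mathcal L_0-\mathcal L\le\|a\|\,\|\mathbb E[\Pi hr^\top]\|\lesssim T^4R^{7/3}\lesssim R^2.$$
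By (3), $\|\theta-\theta_0\|^2\le CT^5R^{7/3}<R^2$ when the constant in $T$ is small. The flow therefore does not stop before $T$. ∎

## D Sharpness and gradient noise

### D.1 The dataset

Let $V_1,V_2$ be independent and uniform on the sphere of radius $\sqrt{d/2}$ in $\mathbb R^{d/2}$. Independently, let $I$ be a sum of $j$ fair bits. Set
$$s=\frac I{2j},\qquad X=(\sqrt{1-s}\,V_1,\ \sqrt{1+s}\,V_2),\qquad Y=(-1)^{I+j-1}.$$
Then $|X|^2=d$ and $X$ is $2$-regular. Given $s$, every moment of order at most $N$ is a polynomial of degree less than $j$ in the bits. It is therefore uncorrelated with their parity, so the dataset with label $Y$ is erased to order $N$.

Let $\sigma$ be the GELU. The logits are $\pm a\sigma(w\cdot X)$, with $a_0=0$ and $w_0\sim\mathcal N(0,I_d/d)$. With $e=Y-\tanh(a\sigma(w\cdot X))$, a step is
$$\Delta a=\tfrac\eta2\,e\,\sigma(w\cdot X),\qquad\Delta w=\eta\,a\,e\,\sigma'(w\cdot X)X,$$
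or its expectation in case (a). The loss depends on $w=(w_1,w_2)$ only through $v=|w|^2$ and $m=|w_1|^2-|w_2|^2$.

We work in the box $|a|,|m|,|v-1|\le\kappa$, with $\kappa$ a small constant. Until the last paragraph, all other constants are independent of $\kappa$. We take $\eta\le\kappa$ in case (a) and $\eta\le\kappa/d$ in case (b). Put
$$\phi=\mathbb E[Y\sigma(w\cdot X)],\quad S=\mathbb E\,\sigma(w\cdot X)^2,\quad\rho=|m|+d^{-1/2},\quad\mathcal D=m\partial_v+v\partial_m.$$
The excess loss is $\ell=\mathcal L-\mathcal L_0=\tfrac12a^2S-a\phi+O(a^4)$, and this expansion can be differentiated.

**Lemma D.1.** *For large $d$, we have $S\ge c$ and $-\mathcal DS\ge c$ in the box. Also $\phi,\partial_v\phi=O(\rho^j)$ and $\partial_m\phi=O(\rho^{j-1})$. There is a constant $\Lambda\ge1$ such that $\phi\gtrsim\rho^j$ and $\mathcal D\phi\gtrsim\rho^{j-1}$ whenever $m\ge\Lambda d^{-1/2}$.*

*Proof.* As $d\to\infty$, $S$ converges with its derivatives to $\mathbb E\,\sigma(\sqrt{v-sm}\,G)^2$. The function $t\mapsto\mathbb E\,\sigma(\sqrt tG)^2$ has positive derivative and $\mathbb Es>0$. This gives the claims about $S$.

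Write $\mathbb E\,\sigma(w_1\cdot V_1+w_2\cdot V_2)=\Psi(q_1,q_2)$, where $q_i=|w_i|^2$. The Laplacians in $w_1$ and $w_2$ agree, so
$$\partial_-\Psi=\tfrac2d\,(q_2\partial_2^2-q_1\partial_1^2)\Psi,\qquad\text{where }\partial_\pm=\tfrac12(\partial_1\pm\partial_2).$$
By induction on $n$, the function $\partial_-^n\Psi$ and each of its derivatives are $O(d^{-n/2})$ on compact subsets of $(0,\infty)^2$.

Correlation with the parity is a $j$th finite difference in $s$. Thus
$$\phi=(-1)^{j-1}(4j)^{-j}\,\mathbb E_\zeta\,(m\partial_++v\partial_-)^j\Psi,$$
evaluated at $q_1+q_2=v-\zeta m$ and $q_1-q_2=m-\zeta v$. Here $\zeta$ is a sum of $j$ independent uniform variables on $[0,1/(2j)]$. Hence $\phi=\sum_{n\le j}m^{j-n}\Gamma_n(v,m)$, where $\Gamma_n$ and its derivatives are $O(d^{-n/2})$.

Finally, $\Psi$ converges with its derivatives to $g(q_1+q_2)$, where
$$g(t)=\mathbb E\,\sigma(\sqrt tG)\ \propto\ (1+t)^{1/2}-(1+t)^{-1/2}.$$
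Since $(-1)^{j-1}g^{(j)}>0$, we have $\Gamma_0\ge c$. The claims about $\phi$ follow. ∎

### D.2 One step

Set $\theta=0$ in case (a) and $\theta=\eta$ in case (b), and put $\omega=\eta(a^2+\rho^{2j-1}+\theta)$. A step from the box stays in a box twice as large. With expectations taken over one step,
$$\mathbb E|\Delta w|^2\lesssim\kappa\eta a^2,\qquad\mathbb E[(\Delta v)^2+(\Delta m)^2]\lesssim\eta^2a^2,\qquad\mathbb E(\Delta a)^2\lesssim\eta^2(\partial_a\ell)^2+\eta\theta,$$
$$\mathbb E\Delta a=\tfrac\eta2\big(\phi-aS+O(|a|^3)\big),\qquad\mathbb E\Delta v=O\big(\eta|a|(|a|+\rho^j)\big),$$
$$\mathbb E\Delta m=4\eta a\,\mathcal D\phi-2\eta a^2\,\mathcal DS+O(\kappa\eta a^2).$$

To cancel the term linear in $a$, define $\mu=m+8a\,\mathcal D\phi/S$. Then $|\mu-m|\lesssim\kappa\rho$, and the estimates above give
$$\mathbb E\Delta\mu=4\eta\,\phi\,\mathcal D\phi/S-2\eta a^2\,\mathcal DS+O(\kappa\omega).\tag{8}$$
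The drifts of $\mu$, $v$ and $a^2$ are all $O(\omega)$.

Taylor's theorem gives $\mathbb E\Delta\ell\le-c\eta(\partial_a\ell)^2+C\kappa\eta a^2+C\eta\theta$. We have $a^2\lesssim(\partial_a\ell)^2+\phi^2$. Strong convexity in $a$, with comparison point $\phi/S$, gives $\ell\le C(\partial_a\ell)^2-c\phi^2$. Therefore
$$\mathbb E\Delta\ell\le-c\eta\,\ell-c'\eta\,\phi^2+C\eta\theta.\tag{9}$$

### D.3 Escape

*Proof of Theorem 4.4.* Let $\Omega_t=\sum_{i<t}\omega_i$. Stop at the first time $\tau$ when $\Omega_\tau\ge\kappa^3$ or the iterate leaves the box. We first show that
$$m_t\ge c\,\Omega_t-o(1)\qquad\text{for }t\le\tau.\tag{10}$$

*Case (a).* With probability at least $c$, we have $v_0=1+o(1)$ and $\sqrt d\,m_0\in[4\Lambda,5\Lambda]$. While $m\ge\Lambda d^{-1/2}$, equation (8) gives $\Delta\mu\ge c\omega\gtrsim\eta\mu^{2j-1}$. So $\mu$ increases, and the condition on $m$ persists. This proves (10). Summing the doubling times of $\mu$ gives $\tau\lesssim d^{j-1}/\eta$.

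*Case (b).* Here $\tau\le\eta^{-2}$, since $\omega\ge\eta^2$. Put $m_*=\eta^{1/(2j-1)}$, so that $d^{-1/2}=o(m_*)$. The increments of $\mu,v,a^2$ and $\ell$ have conditional variance
$$\lesssim\eta^2(a^2+\rho^{2j-2}+\eta^2)\lesssim m_*^{2j-2}\,\omega.$$
As $j\ge3$, Doob's inequality makes their martingale parts uniformly $o(m_*)$ with probability $1-o(1)$. We may also assume $m_0=o(m_*)$ and $v_0=1+o(1)$.

Let $\Omega_t'=\Omega_t-\eta^2t$. Sampling noise gives
$$\mathbb E\Delta(a^2)\ge c\eta^2-C\eta(a^2+\rho^{2j-1}).$$
Sum this up to the last time $t'\le t$ at which $a^2\le\eta$. Each later step adds at least $\eta^2$ to $\Omega'$. Hence $\eta^2t\le C\Omega_t'+o(m_*)$.

While $m\ge-\kappa m_*$, Lemma D.1 gives $\phi\,\mathcal D\phi\ge c\rho^{2j-1}-C\kappa\eta$. Summing (8),
$$\mu_t\ge c\,\Omega_t'-C\kappa\eta^2t-o(m_*)\ge c'\,\Omega_t-o(m_*).$$
Thus $m_t\ge c\,\Omega_t-o(m_*)$. The level $-\kappa m_*$ is never crossed, and (10) holds.

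*Both cases.* The drift bounds give $|\mu|,|v-1|,a^2\lesssim\kappa^3$ up to time $\tau$. The iterate therefore stays in the box, so $\Omega_\tau\ge\kappa^3$, and each $\omega_t$ is $O(\eta\kappa^3)$. During the last $c/\eta$ steps we have $\Omega_t\ge\kappa^3/2$. By (10) and Lemma D.1, $\phi\gtrsim\kappa^{3j}$ during those steps.

Now unroll (9) from $\ell_0=0$. By summation by parts, the martingale contribution is at most twice its supremum, which is $o(1)$. We obtain $\ell_\tau\le-c\kappa^{6j}+o(1)$, completing the proof. ∎
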